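# A direct proof that tensor nuclear norm is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedland and Lim showed that weak membership in the unit ball of the nuclear norm of real or complex 4-tensors is NP-hard. Their proof transfers hardness from the spectral norm by the ellipsoid method. We give a short elementary proof with no such transfer: from a graph we write down one tensor whose nuclear norm decides whether the graph is 3-colorable. This is a many-one reduction with inverse polynomial precision, and it works for each fixed order $d\ge3$ over both $\mathbb R$ and $\mathbb C$. For $d=4$ the tensor is symmetric, nonnegative, and positive semidefinite.

## 1. Introduction

The nuclear norm of a matrix is the sum of its singular values and is easy to compute. For $\mathbb F=\mathbb R$ or $\mathbb C$, its analogue for a $d$-tensor $A\in\mathbb F^{n_1\times\cdots\times n_d}$ is

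$$
\|A\|_{*,\mathbb F}:=\inf\Big\{\sum_{i=1}^r\|x_{1,i}\|\cdots\|x_{d,i}\| : A=\sum_{i=1}^r x_{1,i}\otimes\cdots\otimes x_{d,i},\ x_{j,i}\in\mathbb F^{n_j},\ r\in\mathbb N\Big\},\tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm. The main hardness theorem of Friedland and Lim [7, Theorem 6.1] says that for $d=4$, over either field, weak membership in the unit ball of this norm is NP-hard. They obtain hardness for real 3-tensors as well. We give a simpler proof of these results, in the following stronger form. Each of these problems is NP-hard under many-one reductions, even with inverse polynomial precision:

(i) weak membership in the nuclear norm unit ball of $d$-tensors over $\mathbb R$ or $\mathbb C$, for each fixed $d\ge3$;

(ii) the same problem for 4-tensors that are symmetric, nonnegative, and positive semidefinite;

(iii) weak membership in the set of bipartite separable states.

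The only outside result needed for (i) and (ii) is that 3-colorability is NP-complete [8]. For (iii) we also use the separable ball of Gurvits and Barnum [12]. We do not revisit the other topics of [7], such as nuclear $(p,q)$-norms of matrices.

The proof in [7] first shows that the spectral norm is hard, using the Motzkin–Straus theorem [15]. It then invokes the polynomial-time equivalence of a norm and its dual [6], which rests on the Yudin–Nemirovski theorem and the shallow-cut ellipsoid method [10, Theorem 4.3.2]. Gurvits [11] had taken the same route to separability. Gharibian [9] replaced the ellipsoid method there by another iterative oracle algorithm, due to Liu. All these are Turing reductions, and Ioannou [14, Section 2.2.6] asked whether separability is hard under many-one reductions.

We keep the Motzkin–Straus inequality, whose proof takes a few lines, and dispense with the oracle algorithm. The idea is to average rank-one tensors built from a random coloring of a graph. The obstacle is that we must compute this average without knowing a coloring. We overcome it by writing each color as the difference of two random labels.

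This labeling device is not ours. It is the two-prover zero-knowledge protocol of Crépeau, Massenet, Salvail, Stinchcombe, and Yang [4], in the simplified form of Alikhani et al. [1]. Broadbent and Grilo [2] earlier used simulatable marginals to replace a Turing reduction by a many-one reduction, for consistency of local density matrices. Direct reductions for the related correlation polytope and cone appear in [16, 3], and a passage from matrices to separable states similar to ours appears in [17]. What we add is that the answer probabilities of the protocol, used as tensor entries, give a gap in the nuclear norm.

**1.1. Outline.** Section 2 fixes definitions. Sections 3 and 4 each contain one lemma, the first analytic and the second combinatorial. We combine them in Section 5 and deduce (i) in Section 6, which completes the proof of the Friedland–Lim theorem. Section 7 adds (ii) and (iii).

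## 2. Nuclear norm, spectral norm, and weak membership

Everything below holds for both fields, so we drop $\mathbb F$ from the notation. Let $\langle\cdot,\cdot\rangle$ be the entrywise hermitian inner product of tensors and $\|\cdot\|$ the Hilbert–Schmidt norm. The *spectral norm* is

$$
\|W\|_\sigma:=\max\{|\langle W,x_1\otimes\cdots\otimes x_d\rangle| : \|x_1\|=\cdots=\|x_d\|=1\}.
$$

If $A$ and $W$ have the same shape, with $N$ entries, then

$$
|\langle W,A\rangle|\le\|W\|_\sigma\|A\|_*,\qquad \|A\|_*\le\sqrt N\,\|A\|.\tag{2}
$$

For the first inequality, pair $W$ with each term of a decomposition in (1). For the second, expand $A$ in the standard basis and apply Cauchy–Schwarz. Padding $A$ with zeros, or replacing it by $A\otimes e_1$, leaves its nuclear norm unchanged, since decompositions can be embedded and projected back at no extra cost.

For a convex body $B$, let $S(B,\delta)$ be the set of points within Euclidean distance $\delta$ of $B$. Let $S(B,-\delta)$ be the set of points whose closed $\delta$-ball lies in $B$. The *weak membership problem* is, given a rational point $X$ and a rational $\delta>0$, to assert correctly either $X\in S(B,\delta)$ or $X\notin S(B,-\delta)$. A *many-one reduction* to this problem maps yes-instances to pairs with $X\in S(B,-\delta)$ and no-instances to pairs with $X\notin S(B,\delta)$. In each case only one of the two assertions is correct.

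## 3. Two tensors whose spectral norms give the clique number

Let $H$ be a graph on $\{1,\dots,n\}$ with clique number $\kappa\ge2$. Write $e_{ij}$, $ij\in E(H)$, for the standard basis of $\mathbb F^{E(H)}$, and set

$$
s_{ij}:=e_i\otimes e_j+e_j\otimes e_i,\qquad W_3:=\sum_{ij\in E(H)}s_{ij}\otimes e_{ij},\qquad W_4:=\sum_{ij\in E(H)}s_{ij}\otimes s_{ij}.
$$

Sums over $E(H)$ count each edge once. Up to scale, $W_4$ is the tensor of [7, Section 5], and tensors like $W_3$ appear in [13, 14]. The next lemma is essentially known. Its proof combines the Cauchy–Schwarz step of [7] with the argument of Motzkin and Straus [15].

**Lemma 3.1.** $\|W_3\|_\sigma^2=\|W_4\|_\sigma=2(1-1/\kappa)$.

*Proof.* Maximize $Q(a):=\sum_{ij\in E(H)}a_ia_j$ over probability vectors, and take a maximizer of smallest support. If its support contained distinct nonadjacent vertices $i,j$, then $Q$ would be affine in the direction $e_i-e_j$. We could then move all the mass of one vertex to the other without decreasing $Q$, a contradiction. So the support is a clique, and at the maximum $2Q(a)=1-\sum_i a_i^2\le1-1/\kappa$.

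For unit vectors $x,y\in\mathbb C^n$, put $a_i:=(|x_i|^2+|y_i|^2)/2$. Cauchy–Schwarz gives $|x_iy_j+y_ix_j|^2\le4a_ia_j$, so

$$
\sum_{ij\in E(H)}|\langle s_{ij},x\otimes y\rangle|^2\le4Q(a)\le2(1-1/\kappa).
$$

Cauchy–Schwarz over $E(H)$ now gives both upper bounds. They are attained at $x\otimes x\otimes z$ and $x^{\otimes4}$, where $x$ and $z$ are the normalized indicator vectors of the vertices and the edges of a largest clique. $\square$

We will need only the upper bounds. The equalities show that approximating $\|W_4\|_\sigma$ to within $1/n^2$ determines $\kappa$, which gives the spectral norm hardness of [7, Theorem 5.5].

## 4. Colorings and random cliques

Let $G=(V,E)$ be a simple graph with at least two edges and no isolated vertices. These restrictions do not affect the hardness of 3-colorability. Let $G'=(V',E')$ be a disjoint copy of $G$, and write $v'$ and $g'$ for the copies of a vertex $v$ and an edge $g$. We call $g$ and $g'$ *twins*. The two graphs together have $k:=2|E|\ge4$ edges.

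A *labeling* of $U\subseteq V\cup V'$ is a map $f:U\to\mathbb Z_3$. It is *valid* if

$$
f(u')-f(u)\ne f(v')-f(v)\quad\text{whenever } uv\in E \text{ and } u,v,u',v'\in U.
$$

For $g,h\in E\cup E'$, let $\nu(g,h)$ be the number of valid labelings of $g\cup h$. It is $9$ if $g=h$, $27$ if they share exactly one vertex, $54$ if they are twins, and $81$ otherwise.

There are $n:=9k$ pairs $(g,\alpha)$ in which $g\in E\cup E'$ and $\alpha$ is a labeling of the two ends of $g$. We identify these pairs with $1,\dots,n$. For $i=(g,\alpha)$ and $j=(h,\beta)$, define

$$
p_{ij}:=\begin{cases}1/\nu(g,h)&\text{if $\alpha$ and $\beta$ are restrictions of one valid labeling of } g\cup h,\\ 0&\text{otherwise.}\end{cases}
$$

Let $H$ be the graph in which distinct $i,j$ are adjacent when $p_{ij}>0$. The symmetric matrix $P=(p_{ij})$ has a $9\times9$ block for each pair $(g,h)$. The entries of each block sum to one, and the diagonal blocks equal $I/9$. Hence

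$$
\sum_{ij\in E(H)}p_{ij}=b,\qquad\text{where } b:=\binom k2.\tag{3}
$$

**Lemma 4.1.** *If $G$ is 3-colorable, there is a random $k$-element set $K\subseteq\{1,\dots,n\}$ with $\Pr(i,j\in K)=p_{ij}$ for all $i,j$, equal or not. If $G$ is not 3-colorable, then $H$ has no clique of size $k$.*

*Proof.* Suppose $G$ is 3-colorable. Let $c:V\to\mathbb Z_3$ be a fixed proper coloring followed by a uniformly random permutation of the colors. Choose the labels $f(v)$, $v\in V$, uniformly and independently of each other and of $c$. Put

$$
f(v'):=f(v)+c(v),\qquad K:=\{(g,f|_g):g\in E\cup E'\}.
$$

We must show that, for each $U=g\cup h$, the restriction $f|_U$ is uniform over the valid labelings of $U$.

The set $D:=\{v\in V: v,v'\in U\}$ is empty, a single vertex, or an edge of $G$. In each case $c|_D$ is uniform over the proper colorings of $D$. A valid labeling of $U$ is specified uniquely by a proper coloring of $D$, giving the differences $f(v')-f(v)$, together with arbitrary labels on $U\setminus D'$. The set $U\setminus D'$ never contains both a vertex and its copy. So, conditional on $c$, the values of $f$ on this set are independent and uniform. This proves the first statement.

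Now suppose $H$ has a clique of size $k$. Pairs with the same edge are nonadjacent, so the clique contains exactly one pair $(g,\alpha_g)$ for each $g\in E\cup E'$. The $\alpha_g$ agree on shared vertices and thus define a labeling $f$ of $V\cup V'$. It is valid because the pairs chosen for twins are adjacent. Hence $v\mapsto f(v')-f(v)$ is a proper 3-coloring of $G$. $\square$

## 5. Nuclear norm detects 3-colorability

With $P$ and $H$ as in Section 4, let

$$
A_3:=\sum_{ij\in E(H)}p_{ij}\,s_{ij}\otimes e_{ij}.
$$

Let $A_4\in\mathbb Q^{n\times n\times n\times n}$ be the symmetric tensor with entries

$$
a_{iijj}=a_{ijij}=a_{ijji}=p_{ij},\qquad i,j=1,\dots,n,
$$

and all other entries zero. Both tensors are computable from $G$ in polynomial time.

**Theorem 5.1.** *Over either field, if $G$ is 3-colorable, then*

$$
\|A_4\|_*\le k^2,\qquad\|A_3\|_*^2\le bk^2.
$$

*If $G$ is not 3-colorable, then*

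$$
\|A_4\|_*>k^2+1,\qquad\|A_3\|_*^2>b(k^2+1).
$$

*Proof.* Suppose $G$ is 3-colorable. Take $K$ from Lemma 4.1 and uniform signs $\varepsilon_i=\pm1$, independent of each other and of $K$. Put

$$
x:=\sum_{i\in K}\varepsilon_ie_i,\qquad z:=\sum_{ij\in E(H)}x_ix_j\,e_{ij}.
$$

A monomial of degree four in the coordinates of $x$ has mean zero unless its indices pair up, and $\mathbb E[x_i^2x_j^2]=p_{ij}$. Therefore

$$
A_4=\mathbb E[x\otimes x\otimes x\otimes x],\qquad A_3=\mathbb E[x\otimes x\otimes z].\tag{4}
$$

These are finite real decompositions with $\|x\|^2=k$ and $\|z\|^2\le b$, so the upper bounds follow.

Suppose $G$ is not 3-colorable. By Lemmas 4.1 and 3.1,

$$
\|W_3\|_\sigma^2=\|W_4\|_\sigma\le\mu:=\frac{2(k-2)}{k-1}.
$$

By (3), $\langle W_4,A_4\rangle=4b$ and $\langle W_3,A_3\rangle=2b$. So (2) shows that $\|A_4\|_*$ and $\|A_3\|_*^2/b$ are both at least

$$
\frac{4b}{\mu}=\frac{k(k-1)^2}{k-2}=k^2+\frac{k}{k-2}>k^2+1.\qquad\square
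$$

## 6. Weak membership is NP-hard under many-one reductions

It remains to rescale the tensors.

**Theorem 6.1.** *Fix $d\ge3$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. Weak membership in the nuclear norm unit ball $B$ of $d$-tensors over $\mathbb F$ is NP-hard under many-one reductions. This holds even for cubical tensors with nonnegative rational entries, with all numerators, denominators, and $1/\delta$ bounded by a polynomial in the dimension.*

*Proof.* For $d=3$, let $A$ be $A_3$ padded with zeros to a cubical shape, and let $\tau:=k\sqrt b$. For $d\ge4$, let $A:=A_4\otimes e_1^{\otimes(d-4)}$ and $\tau:=k^2$. By Theorem 5.1, $\|A\|_*\le\tau$ if $G$ is 3-colorable, and $\|A\|_*>\tau+1/6$ otherwise. For $d=3$ this uses

$$
\sqrt b\,\big(\sqrt{k^2+1}-k\big)>\frac k2\cdot\frac1{3k}=\frac16.
$$

Since $\tau^2$ is an integer, we can compute an integer multiple $\theta$ of $1/18$ in $[\tau+1/18,\tau+2/18]$. Let $N$ be the number of entries of $A$, and set

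$$
X:=A/\theta,\qquad\eta:=1/(18\theta),\qquad\delta:=\eta/N.
$$

Then $\|X\|_*\le1-\eta$ if $G$ is 3-colorable, and $\|X\|_*>1+\eta$ otherwise. By (2), a perturbation of Hilbert–Schmidt norm at most $\delta$ changes the nuclear norm by at most $\eta$. Hence $X\in S(B,-\delta)$ in the first case and $X\notin S(B,\delta)$ in the second. The size bounds hold because $162P$ is an integer matrix and $18\theta$ and $N$ are polynomially bounded integers. $\square$

The same gap shows that, unless $\mathrm P=\mathrm{NP}$, no algorithm approximates these nuclear norms to relative error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

## 7. Positive semidefinite tensors and separable states

A 4-tensor $A=(a_{ijqr})$ may be read as an $n^2\times n^2$ matrix $C(A)$ with rows $(i,j)$ and columns $(q,r)$. As in [7], we call $A$ *bisymmetric*, *bihermitian*, or *positive semidefinite* when $C(A)$ is symmetric, hermitian, or positive semidefinite, respectively. Being real and symmetric, $A_4$ has the first two properties. For colorable $G$ the third follows from (4), but in fact it always holds.

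**Lemma 7.1.** *For every $G$ as in Section 4, $C(A_4)$ is positive semidefinite and has trace $k^2$.*

*Proof.* The trace is $\sum_{i,j}p_{ij}=k^2$. The quadratic form of $C(A_4)$ at $(x_{ij})\in\mathbb C^{n\times n}$ is

$$
\sum_{i,j}p_{ij}x_{ii}\bar x_{jj}+\sum_{i<j}p_{ij}|x_{ij}+x_{ji}|^2,
$$

so it suffices to show that $P$ is positive semidefinite. Orient the edges so that twins are oriented alike, and let $\omega$ be a primitive cube root of unity. For $y\in\mathbb R^n$, a vertex $w$, and an oriented edge $g=uv$, put

$$
L_w:=\sum_{(h,\alpha):\,w\in h}y_{h,\alpha}\,\omega^{\alpha(w)},\qquad M_g^\pm:=\sum_\alpha y_{g,\alpha}\,\omega^{\alpha(u)\pm\alpha(v)}.
$$

We claim that

$$
81\,y^{\mathsf T}Py=\Big(\sum_iy_i\Big)^2+2\sum_{w\in V\cup V'}|L_w|^2+2\sum_{g\in E\cup E'}\big(|M_g^+|^2+|M_g^-|^2\big)-2\sum_{g\in E}\operatorname{Re}\big(M_g^-\overline{M_{g'}^-}\big).\tag{5}
$$

Let $\varphi(t):=2\operatorname{Re}\omega^t$, which is $2$ at $t=0$ and $-1$ elsewhere on $\mathbb Z_3$. The symmetric matrix of the right side of (5) has the following entry at $(g,\alpha),(h,\beta)$.

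- If $g=h=uv$, it is $1+\varphi(s)+\varphi(t)+\varphi(s+t)+\varphi(s-t)$, where $s=\alpha(u)-\beta(u)$ and $t=\alpha(v)-\beta(v)$. This is $9$ if $\alpha=\beta$. Otherwise exactly one of the four arguments vanishes, and the entry is $0$.
- If $g\cap h=\{w\}$, it is $1+\varphi(\alpha(w)-\beta(w))$. This is $3$ if the labels at $w$ agree and $0$ otherwise.
- If $g=uv$ and $h=u'v'$ are twins, it is $1-\frac12\varphi(\alpha(u)-\alpha(v)-\beta(u')+\beta(v'))$. This is $3/2$ if the joint labeling is valid and $0$ otherwise.
- For all other pairs of edges it is $1$.

In each case the entry equals $81p_{ij}$, which proves (5). The right side of (5) is nonnegative because $2\operatorname{Re}(\xi\bar\zeta)\le|\xi|^2+|\zeta|^2$. $\square$

**Corollary 7.2.** *For $d=4$, Theorem 6.1 holds even for tensors that are at once symmetric, bisymmetric, bihermitian, nonnegative, and positive semidefinite.*

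*Proof.* The tensor $X$ in that proof is a positive multiple of $A_4$. $\square$

A density matrix on $\mathbb C^n\otimes\mathbb C^n$ is *separable* if it is a convex combination of matrices $xx^*\otimes yy^*$ with $\|x\|=\|y\|=1$. Weak membership in this set is understood within the affine space of hermitian matrices of trace one. Gurvits and Barnum [12] proved that every matrix in this space within Hilbert–Schmidt distance $1/n^2$ of $I/n^2$ is separable.

**Corollary 7.3.** *The density matrix $\rho:=C(A_4)/k^2$ is separable if $G$ is 3-colorable. Otherwise its Hilbert–Schmidt distance from every separable state exceeds $1/(kn)^2$. Weak membership in the set of separable states on $\mathbb C^n\otimes\mathbb C^n$ is NP-hard under many-one reductions, even with $1/\delta$ polynomial in $n$.*

*Proof.* The first statement follows from (4). Suppose $G$ is not 3-colorable. Read as complex 4-tensors, separable states have nuclear norm at most $1$, while $\|\rho\|_*>1+1/k^2$. The distance bound follows from (2) with $N=n^4$.

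For the last statement, put

$$
t:=\frac1{2(kn)^2},\qquad\rho':=(1-t)\rho+t\,\frac I{n^2},\qquad\delta:=\frac t{n^2}.
$$

If $G$ is 3-colorable, then for every traceless hermitian $\Delta$ with $\|\Delta\|\le\delta$, the matrix $\rho'+\Delta=(1-t)\rho+t(I/n^2+\Delta/t)$ is separable by [12]. If $G$ is not 3-colorable, then since $\|\rho'-\rho\|\le t$, the distance from $\rho'$ to the separable states exceeds $t\ge\delta$. $\square$
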